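# Optimal Concentration Inequalities for Monotone Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the tail exponent, at every sample size, of every symmetric monotone function of i.i.d. real random variables, including the sample *conditional value at risk* (CVaR). With no assumption on the distribution, the exponent differs from a Kullback–Leibler rate $I$ by $O(\sqrt I+I^{1/3}\ln^{2/3}n+\ln n)$, and this error term is optimal. We use this result to show that one confidence bound is nearly the tightest monotone bound, for every monotone statistic and on every sample. For CVaR with failure probability $\delta$ and $\ln(1/\delta)\gg\ln n$, no monotone bound improves on our width by more than a factor $1+o(1)$ on any sample. In contrast, every bound built from a confidence band, uniform or not, is wider than ours on some sample by a factor of order at least $\sqrt{\ln n}$.

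## 1. Introduction

Before a learned system is deployed, one often has to certify from data that its risk is small. Risk may be measured by a mean, a quantile, the *conditional value at risk* (CVaR), or a measure designed for the application. Nearly all such measures are *monotone*: making outcomes worse cannot decrease them.

Thomas & Learned-Miller (2019) used this property to bound CVaR. They placed a band of constant width around the empirical distribution function and reported the extreme CVaR within it. They proved that their lower bound improves on that of Brown (2007) on every sample. They also noted two limitations. Their inequalities do not readily give the probability of a prescribed deviation, and a band of non-constant width might give tighter bounds.

Their comparison suggests a larger question. Can one bound be nearly as tight, on every sample, as *all* of its competitors? We show that it can, for all monotone statistics at once, when the competitors are monotone in the data. The main step is a two-sided estimate of the probability of every monotone deviation. This estimate is a form of Sanov's theorem that needs no limit, topology or moment condition, and we find the exact order of its error.

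Our results have some drawbacks. The constants in our confidence bound are explicit, but those in the optimality statements are not. Also, for fixed $\delta$ our bound typically has width of order $\sqrt{\ln(n)/n}$, so specialized bounds can be tighter in that regime. We prove that this logarithm cannot be avoided in a sample-by-sample comparison of this generality.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 presents the new inequalities, and Section 5 discusses their optimality. Section 6 compares them with band-based bounds for CVaR, Section 7 concludes, and Section 8 contains a deferred proof.

## 2. Problem

Fix $-\infty\le a<b\le\infty$. All distributions are on the closed interval $[a,b]$ of the extended real line, and we identify them with their *cumulative distribution functions* (CDFs). Let $X=(X_1,\dots,X_n)$ be i.i.d. with distribution $F$. We take $X_i=F^{-1}(U_i)$ for independent uniform variables $U_i$ on $(0,1)$, whose order statistics are $U_{(1)}<\dots<U_{(n)}$.

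For a sample $x\in[a,b]^n$, let $F_x$ be its empirical distribution and $z_1\le\dots\le z_n$ its order statistics. Write $P\preceq Q$ if $P(y)\ge Q(y)$ for all $y$, and $x'\preceq x$ if $F_{x'}\preceq F_x$. The latter means that $z_i'\le z_i$ for all $i$.

A *statistic* $T$ maps distributions to $[-\infty,\infty]$. It is *monotone* if $P\preceq Q$ implies $T(P)\le T(Q)$. Our main example is
$$\mathrm{CVaR}_\alpha(G):=\inf_{t\in\mathbb R}\Big\{t+\frac1\alpha\mathbf E_{Y\sim G}[(Y-t)^+]\Big\},\qquad\alpha\in(0,1).$$

We consider two problems.

**Confidence bounds.** A *bound for $T$ with failure probability $\delta$* is a function $V$ such that $\Pr(T(F)\le V(X))\ge1-\delta$ for every $F$. We want $V(x)$ to be small for every $x$. We compare against all *monotone* bounds, meaning that $x'\preceq x$ implies $V(x')\le V(x)$. Some restriction is needed, since any bound can be lowered to $-\infty$ on one sample with distinct entries at a cost of at most $n^{-n}$ in failure probability.

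**Deviation probabilities.** A set $A$ of samples is a *lower set* if $x\in A$ and $x'\preceq x$ imply $x'\in A$. These are the sets $\{S\le t\}$ with $S$ symmetric and coordinatewise nondecreasing, as the sample CVaR is. We want to evaluate $\Pr(X\in A)$. This event is a monotone subset of the cube $(0,1)^n$, and so is Lebesgue measurable.

Lower confidence bounds and upper tails follow by replacing $X_i$ with $-X_i$. Throughout, $\mathrm{KL}$ is the Kullback–Leibler divergence, and
$$L:=\ln(1/\delta),\qquad K:=2+\ln n.$$

## 3. Thomas and Learned-Miller's Inequality

The upper bound of Thomas & Learned-Miller (2019) can be stated as follows.

**Theorem 1.** *Let $b<\infty$ and $\delta\in(0,0.5]$. Define $G^-(y)=\big(F_X(y)-\sqrt{L/(2n)}\big)^+$ for $y<b$, and $G^-(b)=1$. Then*
$$\Pr\big(\mathrm{CVaR}_\alpha(F)\le\mathrm{CVaR}_\alpha(G^-)\big)\ge1-\delta.$$

Later bounds for general risk measures use non-uniform bands (Berk & Jones, 1979; Snell et al., 2023) or Wasserstein balls (Liang & Luo, 2023). Guo et al. (2021) used monotonicity to obtain sample complexities that are optimal up to logarithmic factors. For the mean, Gaffke's bound is now known to be valid (Vlassis & Thomas, 2026), asymptotically efficient (Ming et al., 2026), and optimal among bounds that order samples in the same way (Bissias & Learned-Miller, 2026).

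Our bound has the empirical likelihood form of Owen (1988). For CVaR alone, Agrawal et al. (2021) proved validity of a bound of this form with radius about $L+3\ln n$. Asymptotic optimality of this form was shown by Hoeffding (1965) for finite alphabets and by Van Parys et al. (2021) for expected costs.

For deviation probabilities, Sanov's theorem gives limiting exponents under continuity conditions (Sanov, 1957; Groeneboom et al., 1979). Its upper bound holds at finite $n$ for suitably convex sets of distributions (Csiszár, 1984), but monotone events need not be convex. We know of no earlier matching finite-sample estimate for all monotone events, or of a sample-by-sample optimality result for all monotone statistics.

## 4. New Concentration Inequalities for Monotone Statistics

Our error term is
$$\Delta(r):=\inf_{u\ge1}\Big\{\frac ru+u+K\sqrt u\Big\},\qquad r\ge0.$$
It is nondecreasing and $1$-Lipschitz. Up to universal constant factors,
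$$\Delta(r)\asymp\sqrt r+r^{1/3}K^{2/3}+K.$$
The lower estimate follows from the AM–GM inequality, and the upper from the choice $u=\max\{1,\min\{\sqrt r,(r/K)^{2/3}\}\}$.

For $0\le t_1\le\dots\le t_n\le1$, define
$$\Lambda(t):=\inf\Big\{\sum_{i=1}^n\ln\frac1{nw_i}\;:\;w_i>0,\ \ w_1+\dots+w_i\le t_i\text{ for all }i\Big\}.\tag{1}$$
This function is nonnegative and nonincreasing, and it is infinite when $t_1=0$. Let $\Lambda_n:=\Lambda(U_{(1)},\dots,U_{(n)})$, and let $r_\delta$ be the smallest $r$ with $\Pr(\Lambda_n>r)\le\delta$.

**Theorem 2.** *For $\delta\in(0,1)$, let*
$$B_T(x):=\sup\{T(G):n\,\mathrm{KL}(F_x\|G)\le r_\delta\}.$$
*Then for every $F$,*
$$\Pr\big(T(F)\le B_T(X)\text{ for all monotone }T\big)\ge1-\delta.$$
*Moreover,*
$$r_\delta\le\inf_{u>1}\frac{u}{u-1}\big(L+u+(\sqrt u-1)K\big)\le L+4\Delta(L).\tag{2}$$

For monotone $T$, the supremum can be restricted to distributions supported on the sample and $b$, since all other mass can be moved to $b$.

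Our main result is the following.

**Theorem 3.** *There is a universal constant $C$ with the following property. For any $n$, any distribution $F$, and any lower set $A$, let*
$$I=I_F(A):=n\inf\{\mathrm{KL}(Q\|F):Q\preceq F_x\text{ for some }x\in A\}.$$
*If $I=\infty$ then $\Pr(X\in A)=0$. Otherwise,*
$$e^{-I-C\Delta(I)}\;\le\;\Pr(X\in A)\;\le\;e^{-I+\Delta(I)}.$$

Both proofs use the following lemma.

**Lemma 1.** *(i) For every $F$ and $x$,*
$$n\inf_{Q\preceq F_x}\mathrm{KL}(Q\|F)=n\inf_{G\succeq F}\mathrm{KL}(F_x\|G)=\Lambda\big(F(z_1),\dots,F(z_n)\big),$$
*and the middle infimum is attained when it is finite.*

*(ii) If $t_1>0$, the infimum in (1) is attained by the slopes $w_1\le\dots\le w_n$ of the greatest convex minorant of the points $(0,0),(1,t_1),\dots,(n,t_n)$.*

*Proof.* We begin with (ii). The slopes are positive and feasible. Let $w'$ be any feasible vector, and let $W_i,W_i'$ be the partial sums of $w,w'$. With $1/w_{n+1}:=0$,
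$$\sum_i\ln\frac{w_i'}{w_i}\le\sum_i\frac{w_i'-w_i}{w_i}=\sum_i(W_i'-W_i)\Big(\frac1{w_i}-\frac1{w_{i+1}}\Big).$$
The last factor is nonnegative, and it is positive only at vertices of the minorant, where $W_i=t_i\ge W_i'$. The sum is therefore at most zero.

For (i), suppose that $Q\preceq F_x$. The quantile coupling gives a Markov kernel that moves points upward and maps $Q$ to $F_x$. It maps $F$ to some $G\succeq F$, and $\mathrm{KL}(F_x\|G)\le\mathrm{KL}(Q\|F)$ by the data processing inequality. A downward kernel from $G$ to $F$ gives the converse. This proves the first equality.

If $w$ is feasible for $t_i=F(z_i)$, put mass $w_i$ at $z_i$ and the remaining mass at $b$. The resulting $G$ satisfies $G\succeq F$, and $n\,\mathrm{KL}(F_x\|G)\le\sum_i\ln(1/(nw_i))$ by the log-sum inequality.

Conversely, let $G\succeq F$ have $\mathrm{KL}(F_x\|G)<\infty$. Let $w_i$ be $G(\{z_i\})$ divided by the multiplicity of $z_i$. Then $W_i\le G(z_i)\le F(z_i)$, and the objective in (1) equals $n\,\mathrm{KL}(F_x\|G)$. Attainment follows from (ii). □

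### 4.1. Proof of Theorem 2

The order statistics $Z_i$ of $X$ satisfy $F(Z_i)\ge U_{(i)}$, so
$$\Lambda\big(F(Z_1),\dots,F(Z_n)\big)\le\Lambda_n.\tag{3}$$
When $\Lambda_n\le r_\delta$, Lemma 1 gives $G\succeq F$ with $n\,\mathrm{KL}(F_X\|G)\le r_\delta$. Then $T(F)\le T(G)\le B_T(X)$ for all monotone $T$.

To prove (2), we use a classical fact (Sparre Andersen, 1954; see Abramson et al., 2011, Section 2).

**Property 1.** *Let $S_0=0,S_1,\dots,S_n$ be a random walk with i.i.d. continuous increments. The unordered collection of lengths and increments $(J_k,Y_k)$ of the faces of its greatest convex minorant has the following law. The $J_k$ are the cycle lengths of a uniform random permutation of $n$ elements. Given these, the $Y_k$ are independent and distributed as $S_{J_k}$.*

By Lemma 1(ii), $\Lambda_n$ is the log-likelihood of Grenander's density estimator on a uniform sample. Groeneboom & Pyke (1983) and Groeneboom (2021) used this representation of the faces to prove central limit theorems for such statistics. We use it to compute a moment generating function. Let
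$$\chi(y):=e^y-1-y,\qquad\gamma(s):=\int_{\mathbb R}e^{-s\chi(y)}\,dy=\Gamma(s)e^ss^{-s}.$$

**Lemma 2.** *Let $u\ge1$, $m_j:=\gamma(j/u)/\gamma(j)$, and $M(u):=\mathbf E\,e^{(1-1/u)\Lambda_n}$. Then*
$$M(u)=\frac u{m_n}\,\mathbf E\prod_km_{J_k},\qquad\sqrt u\le m_j\le\sqrt u+u\,\frac{j^je^{-j}}{j!},\tag{4}$$
*and*
$$\ln M(u)\le u+(\sqrt u-1)K.\tag{5}$$

*Proof.* Write $U_{(i)}=S_i/S_{n+1}$, where $S$ has standard exponential increments. Lemma 1(ii) gives
$$\Lambda_n=\sum_kJ_k\ln\frac{J_kS_{n+1}}{nY_k}.$$
With $\phi_j(s):=s-j-j\ln(s/j)$, this rearranges to
$$\Lambda_n+\phi_n(S_{n+1})=(S_{n+1}-S_n)+\sum_k\phi_{J_k}(Y_k).\tag{6}$$
The two terms on the left are independent, and so are the two on the right.

The variable $\ln(S_j/j)$ has density $e^{-j\chi(y)}/\gamma(j)$, and $\phi_j(je^y)=j\chi(y)$. Hence $\mathbf E\,e^{(1-1/u)\phi_j(S_j)}=m_j$. The density of $\ln(S_{n+1}/n)$ is proportional to $e^ye^{-n\chi(y)}$. Since $\chi'(y)=e^y-1$, we have $\int e^ye^{-s\chi(y)}dy=\gamma(s)$, and so $\mathbf E\,e^{(1-1/u)\phi_n(S_{n+1})}=m_n$ as well. Taking exponential moments in (6) proves the identity in (4).

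By Binet's form of Stirling's formula, $\sqrt s\,\gamma(s)$ decreases to $\sqrt{2\pi}$. Thus $m_j\ge\sqrt u$ and $\gamma(j)\ge\sqrt{2\pi/j}$.

For $y\ge0$ we have $\chi(y)\ge y^2/2$. We also have $\chi(-y-y^2/2)\ge y^2/2$, because $e^{-y-y^2/2}\ge1-y$. The set $\{\chi\le v\}$ therefore has length at most $2\sqrt{2v}+v$, and
$$\gamma(s)=\int_0^\infty\big|\{\chi\le v/s\}\big|\,e^{-v}\,dv\le\sqrt{2\pi/s}+1/s.$$
This gives the upper bound on $m_j$.

By the cycle index formula, $\mathbf E\prod_km_{J_k}$ is the coefficient of $\zeta^n$ in
$$\frac1{1-\zeta}\exp\Big(\sum_{j\le n}\frac{m_j-1}{j}\zeta^j\Big).$$
The exponential factor has nonnegative coefficients, so this coefficient is at most the value of that factor at $\zeta=1$. The Borel distribution gives $\sum_{j\ge1}j^{j-1}e^{-j}/j!=1$, and hence
$$\sum_{j\le n}\frac{m_j-1}{j}\le(\sqrt u-1)(1+\ln n)+u.$$
Finally, $u/m_n\le\sqrt u\le e^{\sqrt u-1}$, which proves (5). □

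Markov's inequality and (5) give the first inequality in (2). For $u\ge2$, the expression there is at most $L+2(L/u+u+K\sqrt u)$. Replacing $u$ by $2u$ gives the second inequality. □

### 4.2. Proof of Theorem 3

By Lemma 1 and (3), $X\in A$ implies $\Lambda_n\ge I$. By (5) and Markov's inequality,
$$\Pr(\Lambda_n\ge r)\le e^{-r+\Delta(r)}.\tag{7}$$
This proves the upper bound and settles the case $I=\infty$.

For the lower bound, every $x\in A$ satisfies
$$\Pr(X\in A)\ge\Pr(X\preceq x)=\Pr\big(U_{(i)}\le F(z_i)\text{ for all }i\big).$$
By Lemma 1 and the continuity of $\Delta$, it suffices to prove that whenever $D:=\Lambda(t)<\infty$,
$$p:=\Pr\big(U_{(i)}\le t_i\text{ for all }i\big)\ge e^{-D-C\Delta(D)}.\tag{8}$$

We will bound $p$ using a random walk that must stay nonnegative and is penalized for being high. We therefore confine the walk to a narrow tube above zero. The next lemma gives the cost of doing so. Its proof is a blocking argument of the kind used for small deviations by Mogul'skii (1974).

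**Lemma 3.** *Let $N_1,\dots,N_n$ be independent Poisson variables with mean one, and let $R_i=\sum_{k\le i}(N_k-1)$. Let $h_0,\dots,h_n\ge1$ satisfy $h_0=h_n=1$ and $|h_i^2-h_{i-1}^2|\le1/2$. Then, for a universal constant $C_0$,*
$$\Pr\big(0\le R_i\le24(h_i-1)\text{ for all }i\le n\big)\ge\exp\Big(-C_0\sum_{i=0}^{n-1}h_i^{-2}\Big).$$

*Proof.* Divide time into blocks, starting at $0$. A block that starts at $\tau<n$ ends at $\tau'=\tau+J$, where $h:=h_\tau$ and $J:=\lfloor h^2\rfloor$. Since $h^2\le1+(n-\tau)/2$, we have $\tau'\le n$, so the last block ends exactly at $n$.

Within a block, $h^2/2\le h_i^2\le3h^2/2$. Hence $\sum_{\tau\le i<\tau'}h_i^{-2}\ge1/3$, and there are at most $3\sum_{i<n}h_i^{-2}$ blocks.

Put $k_i=\lfloor h_i/2\rfloor$. We claim that there is a universal $c_0>0$ with the following property. From any integer starting point $R_\tau\in[k_\tau,2k_\tau]$, the walk has probability at least $c_0$ of staying in the tube during the block and ending in $[k_{\tau'},2k_{\tau'}]$. The lemma then follows from the Markov property.

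If $k_\tau=k_{\tau'}=0$, then $J\le3$, and the walk stays at zero with probability at least $e^{-3}$.

Otherwise $3h^2/2\ge4$, so $h_i^2\ge4/3$ throughout the block. Then $24(h_i-1)\ge3h_i\ge2h$, and staying in $[0,2h]$ is enough. There are two cases.

*Large $h$.* For $h$ above a universal threshold, $R_\tau\in[0.4h,h]$ and $[k_{\tau'},2k_{\tau'}]\supseteq[0.62h,0.70h]$. It suffices for the walk to stay within $0.04h$ of the line from $R_\tau$ to $0.66h$. Round the total rise of this line to a multiple of $0.01h$, and require the walk to stay within $0.02h$ of the rounded line. After centering and rescaling, only finitely many lines occur. By Donsker's theorem, each of the corresponding probabilities has a positive limit as $h\to\infty$. The claim therefore holds for all $h$ above some universal $H$.

*$h\le H$.* Since $R_\tau\le2k_\tau\le J$, the walk can reach $k_{\tau'}$ by one upward jump or by unit downward steps, and then remain there. This path lies in $[0,2h]$. Its probability is at least $e^{-J}/(k_{\tau'}+1)!$, which is bounded below in terms of $H$. □

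We now prove (8). Let $w$ be the minimizer in Lemma 1(ii), and put $\ell_i=\ln(1/(nw_i))$. The $\ell_i$ are nonincreasing and sum to $D$. Since $\sum_ie^{-\ell_i}\le n$,
$$\sum_i\chi(-\ell_i)\le D.\tag{9}$$

Place consecutive cells of lengths $w_1,\dots,w_n$ in $[0,1]$, starting at zero. The event in (8) occurs if, for each $i$, the first $i$ cells contain at least $i$ of the uniform variables. Because $n!\ge(n/e)^n$, a vector $\nu$ of cell counts with total $n$ has probability
$$n!\prod_i\frac{w_i^{\nu_i}}{\nu_i!}\ge\Pr(N=\nu)\exp\Big(-\sum_i\nu_i\ell_i\Big).\tag{10}$$

On the event of Lemma 3, we have $R_i\ge0$ and $R_n=0$, so $N$ is a count vector of the required kind. Summing by parts twice gives, on this event,
$$\sum_iN_i\ell_i=D+\sum_{i=1}^{n-1}R_i(\ell_i-\ell_{i+1})\le D+24\sum_{i=1}^n(h_i-h_{i-1})\ell_i.\tag{11}$$

It remains to choose the tube. Fix $u\ge16$ and set
$$f(y):=\min\{(1+y/u)^2,\ 1+y/\sqrt u\},\qquad h_i:=\sqrt{f(\min\{i,n-i\})}.$$
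On $[0,\infty)$, the function $\sqrt f$ is increasing and concave with initial slope $1/u$, so it is $(1/u)$-Lipschitz. Where the first branch of $f$ is the smaller one, $2/u+y/u^2\le1/\sqrt u$, and its derivative is at most $2/\sqrt u$. Thus $f$ is $(2/\sqrt u)$-Lipschitz, and Lemma 3 applies.

These two Lipschitz bounds show that $y_i:=u(h_i-h_{i-1})$ satisfies
$$y_i\le1,\qquad y_i^2\le4u\,h_{i-1}^{-2}.$$
For $y\le1$ and every real $\ell$,
$$y\ell-\chi(-\ell)\le y+(1-y)\ln(1-y)\le y^2,$$
where the first inequality comes from maximizing over $\ell$. Writing $\Sigma:=\sum_{i=0}^{n-1}h_i^{-2}$ and using (9), we obtain
$$\sum_i(h_i-h_{i-1})\ell_i\le D/u+4\Sigma.$$
Also,
$$\Sigma\le1+2\sum_{j=1}^n\Big[(1+j/u)^{-2}+\frac{\sqrt u}{j}\Big]\le2(u+K\sqrt u).$$

Summing (10) over the event of Lemma 3 and applying (11) now gives
$$\ln(1/p)\le D+24D/u+2(96+C_0)(u+K\sqrt u).$$
Replacing $u$ by $16u$ and minimizing over $u\ge1$ proves (8). □

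## 5. Discussion

Theorem 3 implies that $-\ln\Pr(X\in A)=(1+o(1))I$ whenever $I/K\to\infty$, uniformly over distributions and lower sets. It covers moderate deviations, large deviations and heavy tails in one statement. For example, the classical Sanov rate for the upper tail of the sample CVaR of a log-normal variable is zero. Theorem 3 still gives the logarithm of this tail probability to first order, whenever the probability is smaller than every power of $1/n$.

The lower bound in Theorem 3 also lets us compare $B_T$ with all monotone bounds. Put $C':=5+5C$.

**Theorem 4.** *Let $T$ be a monotone statistic, and let $B_T$ be the bound of Theorem 2 with failure probability $\delta$.*

*(a) If $V$ is a monotone bound for $T$ with failure probability $\delta e^{-C'\Delta(L)}$, then $B_T(x)\le V(x)$ for every sample $x$.*

*(b) Suppose that $T$ is real-valued and concave under mixtures, and that $\varepsilon:=C'\Delta(L)/L\le1/2$. If $V$ is a monotone bound for $T$ with the same failure probability $\delta$, then for every sample $x$,*
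$$B_T(x)-T(F_x)\le(1+4\varepsilon)\big(V(x)-T(F_x)\big).$$

*Proof.* We combine Theorem 3 with the argument of Buehler (1957). Let $V$ be monotone with failure probability $\delta'$, and suppose that $\rho+C\Delta(\rho)<\ln(1/\delta')$. We claim that
$$n\,\mathrm{KL}(F_x\|G)\le\rho\quad\Longrightarrow\quad T(G)\le V(x).\tag{12}$$
Indeed, the lower set $A=\{x':x'\preceq x\}$ has $I_G(A)\le\rho$, so its probability under $G$ exceeds $\delta'$. On $A$ we have $V\le V(x)$. If $T(G)>V(x)$, then $V$ would fail on all of $A$, which is impossible.

For (a), inequality (2) and the Lipschitz property give $\Delta(r_\delta)\le5\Delta(L)$. Thus $r_\delta+C\Delta(r_\delta)<L+C'\Delta(L)$, and (12) applies with $\rho=r_\delta$.

For (b), we have $r_\delta\le(1+\varepsilon)L$, and (12) applies with $\rho=(1-\varepsilon)L$. Let $n\,\mathrm{KL}(F_x\|G)\le r_\delta$ and $\theta=(1-\varepsilon)/(1+\varepsilon)$. By convexity of KL, the mixture $G'=(1-\theta)F_x+\theta G$ satisfies $n\,\mathrm{KL}(F_x\|G')\le\rho$. Hence
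$$V(x)\ge T(G')\ge T(F_x)+\theta\big(T(G)-T(F_x)\big).$$
Take the supremum over $G$ and use $1/\theta\le1+4\varepsilon$. □

Part (b) applies on a bounded interval to the mean, to CVaR, and to mixtures of CVaRs, because CVaR is an infimum of affine functions of the distribution. Here $\varepsilon\to0$ as $L/K\to\infty$, uniformly in $\alpha$ and in the sample.

The error term $\Delta$ has three parts, which dominate in turn when $r\lesssim\ln n$, when $\ln n\lesssim r\lesssim\ln^4n$, and when $r\gtrsim\ln^4n$. All three are needed, both in Theorem 3 and for any method that seeks the guarantee of Theorem 4(a).

**Theorem 5.** *There are universal constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$ and $[a,b]=[0,1]$.*

*(a) If $F$ is uniform and $K/4\le r\le n^2$, there is a lower set $A$ with $I_F(A)=r$ and $\Pr(X\in A)\ge e^{-r+c\Delta(r)}$.*

*(b) There is a monotone statistic $T$ with the following property. For $e^{-n^2}\le\delta\le1/2$, every bound for $T$ with failure probability $\delta$ is strictly larger, on some sample, than some monotone bound with failure probability $\delta e^{-c\Delta(L)}$.*

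*Proof.* See Section 8. □

## 6. Comparisons for CVaR

Let $[a,b]$ be bounded. Write $B$ for our CVaR bound and $\widehat C=\mathrm{CVaR}_\alpha(F_x)$. Let $t\in[a,b]$ attain the infimum that defines $\widehat C$, and put $v=\frac1n\sum_i((x_i-t)^+)^2$. Then
$$B(x)-\widehat C\le\frac2\alpha\sqrt{\frac{r_\delta v}{n}}+\frac{(b-t)r_\delta}{\alpha n}.\tag{13}$$
To see this, let $p$ and $q$ be densities of $F_x$ and $G$ with respect to a common measure. Integrate $(y-t)^+$ against
$$q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2,$$
and use the Cauchy–Schwarz inequality and $\int(\sqrt q-\sqrt p)^2\le\mathrm{KL}(F_x\|G)$.

Since $v\le\alpha(b-t)^2$, the leading term of (13) scales as $1/\sqrt\alpha$, as in Brown's upper bound. Like Theorem 1, it does not depend on $a$ or require continuity.

As an illustration, take the default setting of Thomas & Learned-Miller (2019), $n=10{,}000$ and $\alpha=\delta=0.05$. Choosing $u=2$ in (2) gives $r_\delta\le19.3$. If every observation equals $z$, then Theorem 1 adds about $0.245(b-z)$ to $\widehat C$, while our bound adds at most $0.039(b-z)$.

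We now consider non-uniform bands. A *band* is given by numbers $0\le\beta_0\le\dots\le\beta_n\le1$. It defines $G^-(y)=\beta_{nF_X(y)}$ for $y<b$ and $G^-(b)=1$, and must satisfy $\Pr(F\preceq G^-)\ge1-\delta$ for all $F$. The resulting bound $V=\mathrm{CVaR}_\alpha(G^-)$ is monotone, so Theorem 4 limits how much it can improve on $B$. In the other direction, the gap is unbounded.

**Theorem 6.** *There is a universal $c>0$ with the following property. Fix $\alpha$, let $n$ be sufficiently large, and let $2\le L\le\sqrt n$. There is a sample $x$ on which the bound $V$ of every band satisfies*
$$V(x)-\widehat C\ge c\sqrt{\min\{L,\ln n\}}\,\big(B(x)-\widehat C\big)>0.$$

*Proof.* Let $k$ be an integer with $L\le k\le n/4$. Put $p=(k+\sqrt{kL}/4)/n$ and $\pi=\Pr(\mathrm{Bin}(n,p)\le k)$. The law $\mathrm{Bin}(n,k/n)$ has median $k$, and its divergence from $\mathrm{Bin}(n,p)$ is at most
$$\frac{n(p-k/n)^2}{p(1-p)}\le\frac L8.$$
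Data processing gives $\frac12\ln(1/\pi)-\ln2\le L/8$, so $\pi>\delta$. Applying the band to the distribution with mass $p$ at $b$ and $1-p$ at $a$ then shows that
$$1-\beta_{n-k}\ge\big(k+\sqrt{kL}/4\big)/n.\tag{14}$$

Let $d=\lfloor(\ln n)/4\rfloor$, $m=\lceil n^{0.6}\rceil$, $k_j=4^{d-j}m$ and $y_j=2^{j+1}-2$. Rescale so that $[a,b]=[0,y_d]$. Choose $x$ with entries in $\{y_0,\dots,y_d\}$, exactly $k_j$ of which are at least $y_j$ for $1\le j\le d$. Note that $k_1=o(n)$.

On this interval, $\mathrm{CVaR}_\alpha(G)=\int_0^b\min\{1,(1-G(y))/\alpha\}\,dy$. For large $n$, (14) therefore gives
$$V(x)-\widehat C\ge\sum_{j=1}^d\frac{2^j\sqrt{k_jL}}{4\alpha n}=\frac{2^dd\sqrt{mL}}{4\alpha n}.$$
In (13) we may take $t=0$, with $v\le4^{d+1}dm/n$. Also $r_\delta\le5L+4K+4\le m$. Hence
$$0<B(x)-\widehat C\le\frac{2^{d+3}\sqrt{r_\delta dm}}{\alpha n}.$$
The ratio of the two widths is at least $\sqrt{dL/r_\delta}/32$, which proves the claim. □

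## 7. Conclusion and Future Work

Monotonicity alone determines deviation exponents on the line, up to an error whose worst-case order is exactly $\Delta$. As a result, a single confidence bound is nearly the tightest monotone bound for every monotone statistic and every sample. No change in the shape of a confidence band achieves this, even for CVaR.

Several questions remain. We have not found the best constant in the lower bound of Theorem 3. Theorem 5 concerns the worst case over statistics, and a smaller error term may hold for CVaR alone. Finally, variance and entropy, which can also be bounded using bands, are not monotone and are not covered by our results.

## 8. Proof of Theorem 5

We use the following consequence of the central limit theorem of Groeneboom (2021, Example 1.2).

**Property 2.** *As $n\to\infty$, $\Lambda_n/\ln n\to1/2$ in probability.*

Let $g(r):=r+\ln\Pr(\Lambda_n\ge r)$. We first show that, for large $n$ and a universal $c_1>0$,
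$$g(r)\ge c_1\Delta(r)\qquad\text{for }K/4\le r\le n^2.\tag{15}$$

**Monotonicity of $g$.** By (1), $\Lambda(\theta t)=\Lambda(t)+n\ln(1/\theta)$ for $0<\theta\le1$. The variable $n\ln(1/U_{(n)})$ is standard exponential and independent of the ratios $U_{(i)}/U_{(n)}$. So $\Lambda_n$ is the sum of a standard exponential variable and an independent $\Lambda'\ge0$. It follows that $e^{g(r)}=\mathbf E\,e^{\min\{r,\Lambda'\}}$, and $g$ is nonnegative and nondecreasing on $[0,\infty)$.

**A lower bound on $M$.** Let $16\le u\le n$ and $\sigma:=u+K\sqrt u$. By (4), $m_n\le u$, so $M(u)\ge\mathbf E\prod_km_{J_k}$. Using $m_j\ge\sqrt u$ and the generating function of the number of cycles,
$$\ln M(u)\ge\sum_{i=1}^n\ln\Big(1+\frac{\sqrt u-1}{i}\Big)\ge\frac{\sqrt u-1}{2}\sum_{\sqrt n\le i\le n}\frac1i.$$

Next, $\chi(y)\le|y|$ for $y\le0$, so $\gamma(s)\ge1/s$. Thus $m_1-1\ge u/e-1\ge u/4$. Keeping only the cycles of length one, and then only the term $k=\lfloor u/4\rfloor$,
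$$M(u)\ge\sum_{k=0}^n\frac{(m_1-1)^k}{k!}\ge2^{\lfloor u/4\rfloor-1}.$$
Together these estimates give $\ln M(u)\ge c_2\sigma$ for a universal $c_2>0$.

**From $M$ to $g$.** Put $r=4u\sigma$. By (7), $g(y)\le\Delta(y)\le y/(2u)+2\sigma$, and so $g(y)-y/u\le-(y-r)/(2u)$. Splitting the following integral at $r$,
$$M(u)\le1+\int_0^\infty e^{g(y)-y/u}\,dy\le1+ue^{g(r)}+2u\le4ue^{g(r)}.$$
For large $n$, this gives $g(r)\ge c_2\sigma-\ln(4u)\ge c_2\sigma/2$. On the other hand, $\Delta(r)\le r/u+\sigma=5\sigma$.

As $u$ ranges over $[16,n]$, this proves (15) for $64(16+4K)\le r\le n^2$. For the remaining $r$ we have $\Delta(r)=O(K)$, while Property 2 gives $g(r)\ge g(K/4)\ge K/5$ for large $n$. This completes the proof of (15).

**Part (a).** Take $A=\{x:\Lambda(z_1,\dots,z_n)\ge r\}$, which is a lower set. By Lemma 1, $I_F(A)=r$, with the infimum attained at $z_i=e^{-r/n}i/n$. The claim is now (15).

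**Part (b).** Let $F$ be uniform. Define $T(G)=1$ if $G\succeq F$, and $T(G)=0$ otherwise.

For a small universal $c>0$, there is an $r\ge L+c\Delta(L)$ with $\Pr(\Lambda_n\ge r)>\delta$. If $L\ge K/4$, take $r=L+c_1\Delta(L)/2$ and use $g(r)\ge g(L)\ge c_1\Delta(L)$. If $L<K/4$, take $r=K/3$ and use Property 2.

Any bound $V_0$ with failure probability $\delta$ satisfies $\Pr(V_0(X)\ge1)\ge1-\delta$ under $F$. So there is a sample $x$ with $z_1>0$, $V_0(x)\ge1$ and $\Lambda(z)\ge r$. Define $V(x')=0$ if $x'\preceq x$, and $V(x')=1$ otherwise. Then $V$ is monotone and $V(x)<V_0(x)$.

It remains to bound the failure probability of $V$. Let $w$ be the minimizer in Lemma 1(ii) for $t=z$, with partial sums $W_i$ and $W_0=0$. Let $\psi$ be the nonincreasing probability density that equals $1/(nw_i)$ on $(W_{i-1},W_i]$ and zero beyond $W_n$, with $\psi(0)=1/(nw_1)$.

If the face of the minorant containing step $i$ ends at index $j$, then $W_i\le z_i\le z_j=W_j$. Hence $\psi(z_i)=1/(nw_i)$, and every $x'\preceq x$ satisfies
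$$\prod_i\psi(x_i')\ge e^{\Lambda(z)}\ge e^r.$$
The bound $V$ can fail only under a distribution $G\succeq F$, and for such $G$ we have $\int\psi\,dG\le1$. By Markov's inequality, its failure probability is at most $e^{-r}\le\delta e^{-c\Delta(L)}$. □
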